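# Quantum XY models up to the tree threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximation of the quantum partition function $\mathrm{Tr}\,e^{-\beta H}$ for XY Hamiltonians. These are systems of qubits on a graph of maximum degree $\Delta$, with arbitrary $\sigma^z$ fields, in which each edge carries a real combination of $\sigma^x\sigma^x,\sigma^x\sigma^y,\sigma^y\sigma^x,\sigma^y\sigma^y$ of norm at most one. The couplings need not commute, and the class has a sign problem. For every $\Delta$ above an absolute constant, we give a deterministic polynomial-time approximation scheme whenever $(\Delta-1)\tanh\beta<1$. The problem is known to be NP-hard when $(\Delta-1)\tanh\beta>1$. So for these degrees the computational threshold of the whole quantum class is exactly the uniqueness threshold of the classical Ising model on the regular tree.

A second theorem holds for every degree, for spins of any fixed dimension and for fermions, provided the on-site terms preserve a local parity and the couplings reverse it at both ends. It gives an approximation scheme for $\beta\Delta<1$ and covers the Fermi–Hubbard model with arbitrary repulsion. Both results need the parity symmetry.

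## 1 Introduction

For classical two-spin antiferromagnets, the complexity of approximate counting is governed by the regular tree. Weitz [19] showed that the tree is the worst graph of its degree for decay of correlations, and turned this into an algorithm for the hard-core model up to the tree threshold. Sly [15] proved hardness just beyond it. For the zero-field Ising antiferromagnet the threshold is $(\Delta-1)\tanh\beta=1$, with an algorithm on one side [14] and hardness on the other [4, 16].

It is natural to ask whether the same tree remains the worst case when the interactions do not commute. If it does, the temperature axis has no interval on which the worst-case problem is hard for classical computers and easy for quantum ones.

The known general algorithms stop well short of the threshold. For pair interactions of norm one, Mann and Helmuth [9] reach $\beta\le 1/(e^4\Delta)$, following [5, 12]. Whether the constants in such bounds can be improved is asked in [20]. Strong on-site terms are treated, for weak couplings, by the classical algorithm of Mann and Waite [10] and the quantum sampler of Bakshi, Moitra and Tan [1]. Computational transitions have been located for the transverse-field Ising model (see [18] and its references), but there the couplings commute with each other and the model can be written with positive weights. The obstacle in general is that Weitz's recursion conditions on the value of a spin. A qubit coupled to different neighbours along different axes has no such value.

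We show that the Ising threshold is exact for XY Hamiltonians of all sufficiently large degrees. This class contains the transverse-field Ising model and the frustrated XY model, whose ground-state energy problem is QMA-complete [2]. For all degrees, and for a wider class that includes fermions, we reach $\beta<1/\Delta$. For example, the Fermi–Hubbard model on any finite subgraph of $\mathbb Z^d$, with hopping $t$, has a classical approximation scheme for $\beta<1/(4d|t|)$, whatever the repulsion and chemical potentials.

The proof keeps one feature of Weitz's argument: a walk that returns to a deleted vertex is stopped. We expand the partition function in closed trails. The usual convergence criteria lose a factor at each vertex because different trails exclude each other. We show that this loss is exactly repaid by the walks that return. The mechanism resembles the loop-erasure identity for random walks [8, Ch. 9]. Closed trails were used for the classical Ising model by Patel, Regts and Stam [13], and Miao [11] uses the even-subgraph polymer model to sample at the classical threshold.

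To pass from $1/\Delta$ to the exact threshold we must control the errors of relative order $1/\Delta$ caused by repeated edges. They vanish at a site that behaves like a classical Ising spin. At any other site they are smaller, by a factor of order $1/\Delta$, than the damping that the site imposes on the trails passing through it.

## 2 Preliminaries and statement of results

Let $G=(V,E)$ be a finite simple graph with $n$ vertices. Each vertex $v$ carries a finite-dimensional quantum system with a *parity* $P_v=P_v^*$, $P_v^2=1$. We also allow fermionic sites with finitely many modes, where $P_v=(-1)^{N_v}$. Let
$$H=\sum_{v\in V}h_v+\sum_{e\in E}h_e,\qquad Z=\mathrm{Tr}\,e^{-\beta H},$$
where each term is Hermitian and supported on the indicated sites. All norms are operator norms unless marked otherwise.

**Definition 2.1.** $H$ is *odd* if each $h_v$ commutes with $P_v$, and each $h_{uv}$ anticommutes with both $P_u$ and $P_v$. An *XY Hamiltonian* is an odd Hamiltonian on qubits with $P_v=\sigma^z_v$. Thus, up to a constant, $h_v$ is a multiple of $\sigma_v^z$, and $h_{uv}=\sum_{a,b\in\{x,y\}}J^{ab}_{uv}\sigma_u^a\sigma_v^b$ with real coefficients.

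No bound is ever assumed on $\|h_v\|$. In algorithmic statements $\beta$ is a fixed positive rational and the matrix entries of the terms are given as rationals. An FPTAS is a deterministic algorithm that computes $\log Z$ within $\pm\epsilon$ in time polynomial in the input size and $1/\epsilon$.

**Theorem 2.2.** *Let $H$ be odd, and let $\kappa>0$ satisfy $\beta\sum_{e\ni v}\|h_e\|\le\kappa$ for every $v$. Then*
$$\mathrm{Tr}\exp\Big(-\beta\sum_v h_v-z\beta\sum_e h_e\Big)\ne0\qquad\text{for all complex } |z|\le1/\kappa .$$
*For fixed $\kappa<1$, fixed maximum degree and fixed local dimension, $Z$ has an FPTAS.*

**Theorem 2.3.** *There is an absolute constant $\Delta_0$ such that the following holds. Fix $\Delta\ge\Delta_0$ and $\beta$ with $\kappa:=(\Delta-1)\tanh\beta<1$. Then $Z$ has an FPTAS on XY Hamiltonians with maximum degree at most $\Delta$ and $\|h_e\|\le1$ for all $e$.*

In both settings correlations decay with rate $\kappa$. In the second setting this is the rate of the Ising model on the tree.

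**Theorem 2.4.** *Let $H$ and $H'$ be Hamiltonians on the same sites and graph. Suppose that both satisfy the hypotheses of Theorem 2.2, or both those of Theorem 2.3, with the same $\beta$ and $\kappa<1$. If their terms agree on the ball of radius $r$ around $v$, then their Gibbs states, reduced to $v$, differ by at most $3\kappa^{r-1}$ in trace norm.*

The matching hardness result is known.

**Proposition 2.5** ([16]; see also [4]). *Let $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. Unless $\mathrm{NP}=\mathrm{RP}$, the partition function of the zero-field Ising antiferromagnet at inverse temperature $\beta$ has no fully polynomial randomized approximation scheme on $\Delta$-regular graphs.*

The antiferromagnet is the XY Hamiltonian with $h_v=0$ and $h_e=\sigma^x\otimes\sigma^x$, which gives the following.

**Corollary 2.6.** *For $\Delta\ge\Delta_0$, consider XY Hamiltonians of maximum degree at most $\Delta$ with couplings of norm at most one. Approximating $Z$ is in deterministic polynomial time if $(\Delta-1)\tanh\beta<1$. It is NP-hard under randomized reductions if $(\Delta-1)\tanh\beta>1$.*

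**Remark.** We have not computed $\Delta_0$, and we give no algorithm at $\kappa=1$. The changes allowed in Theorem 2.4 preserve parity, so that theorem does not cover symmetry-breaking boundary conditions.

## 3 Self-avoidance repays exclusion: the expansion for Theorem 2.2

We begin with standard facts about polymer models. Given complex weights $w(S)$ on the nonempty subsets of $V$, let $\Xi_U$ be the sum of $\prod w(S)$ over all families of disjoint subsets of $U$. Given *majorants* $\hat w(S)\ge0$, let $Q_U$ be the same sum with weights $-\hat w$, and put $R_U(S)=Q_{U\setminus S}/Q_U$. Splitting according to the set that covers $v$ gives
$$Q_U=(1-x_v(U))\,Q_{U-v},\qquad x_v(U)=\sum_{v\in S\subseteq U}\hat w(S)\,R_{U-v}(S-v). \tag{1}$$
Notice that $x_v(U)$ involves $Q$ only on proper subsets of $U$.

Call $U$ *good* if $x_v(U')<1$ for all $v\in U'\subseteq U$. On good sets $R_U(S)$ is a product of factors $1/(1-x)$. By induction, $R_U(S)$ is at least one and is increasing in $U$. For disjoint $S,S'$ it obeys the chain rule $R_U(S\cup S')=R_U(S)R_{U\setminus S}(S')$.

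Put $m(S)=\max\{|S|,\,2\,\mathrm{diam}(S)\}$, with distances measured in $G$.

**Lemma 3.1.** *Suppose $x_v(U)\le x_0<1$ for all $v\in U\subseteq V$.*

1. *If $|w|\le\hat w$, then $|\Xi_U/\Xi_{U-v}-1|\le x_0$.*
2. *Suppose $w$ is supported on connected sets and $|w(S)|\le\kappa^{m(S)}\hat w(S)$ with $\kappa\le 1$. Then $\log\Xi_U=\sum_{S\subseteq U}\phi(S)$, where $\phi$ is supported on connected sets, $\phi(S)$ depends only on the weights of subsets of $S$, and*
$$\sum_{S\ni v}\kappa^{-m(S)}|\phi(S)|\le-\log(1-x_0). \tag{2}$$

**Proof.** Part 1 follows by induction, since $\Xi$ obeys the same recursion as $Q$. Hence the Taylor series of $\log\Xi_U$ in the weights converges absolutely for $|w|\le\hat w$. Its terms are indexed by clusters of intersecting sets, and their signs alternate with the degree [17]. So at $\hat w$ their absolute values sum to $-\log Q_U$, and those whose union contains $v$ sum to $\log(Q_{V-v}/Q_V)$. Let $\phi(S)$ collect the clusters with union $S$. For such a cluster $\sum_i m(S_i)\ge m(S)$, which gives (2). ∎

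Now consider a finite loopless multigraph on $V$, which may also have edges leading to vertices outside $V$. Give it edge weights $t_e\ge0$ such that, for every $v\in V$ and every edge $f$ at $v$,
$$\sum_{e\ni v}t_e\le\tfrac32,\qquad \sum_{e\ni v,\ e\neq f}t_e\le1. \tag{3}$$
For each nonempty even set $B$ of edges at $v$, fix a vertex weight $W_v(B)\in[0.95,1.05]$. In this section we will take $W\equiv1$; general weights are needed in Section 4.

An edge set $F$ is *even* if all its degrees are even. Write $F_y$ for its edges at $y$, $V(F)$ for its vertex set, and $t^F=\prod_{e\in F}t_e$. The quantity to be bounded is
$$L_v(U)=\sum_{F}t^F\prod_{y\in V(F)}W_y(F_y)\;R_{U-v}(V(F)-v),$$
summed over nonempty connected even $F$ with $v\in V(F)\subseteq U$.

A *trail* is a walk with distinct edges. Put $\pi_k=1/(2^kk!)$. The next count is classical; compare [7].

**Lemma 3.2.** *Let $F$ be connected and even, with degrees $2k_y$. At least $\big(\pi_{k_v}\prod_{y\ne v}\pi_{k_y-1}\big)^{-1}$ directed trails from $v$ to $v$ use exactly the edges of $F$.*

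**Proof.** A vertex $y$ cuts an Euler circuit into $k_y$ closed pieces. Reordering and reversing them gives $2^{k_y-1}(k_y-1)!$ distinct pairings of the edges at $y$. Splitting $y$ according to any of these pairings leaves the multigraph connected. By induction there are at least $\prod_y\pi_{k_y-1}^{-1}$ undirected Euler circuits. Each can be read from $v$ in $2k_v$ ways. ∎

Let $U$ be good. A *history* in $U$ is a list of edge-disjoint trails that start outside $U$ and have all their interior vertices in $U$. All but the last must also end outside $U$. Let $I$ be the set of interior vertices. Suppose the trails pass $k_y$ times through $y\in I$, and let $B_y$ be the set of $2k_y$ edges used in these passages. The *weight* of the history is
$$\prod_{e}t_e\cdot R_U(I)\cdot\prod_{y\in I}\pi_{k_y-1}W_y(B_y).$$
For an edge $f$ with exactly one end in $U$, let $\Phi(U,f)$ be the total weight, with the factor $t_f$ omitted, of the single trails that enter $U$ by $f$ and end on leaving $U$. We will prove $\Phi\le1$. This lets us treat weights as probabilities, in the following sense.

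**Lemma 3.3.** *Let $U$ be good, and suppose $\Phi(U',\cdot)\le1$ for all $U'\subseteq U$. Take a history whose last trail has just arrived at $y\in U$, and continue that trail in all possible ways until it leaves $U$. The total weight is at most the weight of the history. If $y\in I$, it is at most $0.6$ times that weight.*

**Proof.** If $y\notin I$, continue until the trail leaves $U\setminus I$. By the chain rule, the total weight is multiplied by at most $\Phi(U\setminus I,\cdot)\le1$. If $y\in I$, choose one more edge. By (3), the total weight is multiplied by at most $\frac12\cdot\frac{1.05}{0.95}<0.6$. Repeat until the trail leaves $U$. ∎

We now set up the induction. Fix $v\in U$, and assume the hypotheses of Lemma 3.3 for $U-v$. An *excursion* is a trail from $v$ that continues until it reaches a vertex outside $U-v$. It either *returns* to $v$ or *exits* $U$. A list of edge-disjoint excursions is a history in $U-v$.

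Let $A_k$ be the total weight of the lists of $k$ returning excursions, with $A_0=1$. Lemma 3.3 and (3) give $A_1\le\sum_{e\ni v}t_e$, and $A_{k+1}\le A_k$ for $k\ge1$. By Lemma 3.2,
$$L_v(U)\le\sum_{k\ge1}\pi_k\sum_{\text{lists of $k$ returns}}W_v(B)\cdot\text{weight}\ \le\ (\max W)(\sqrt e-1)\sum_{e\ni v}t_e, \tag{4}$$
where $B$ is the set of edges used at $v$.

Suppose now that $f$ enters $U$ at $v$. Let $O_k$ be the total weight of the lists of $k$ returning excursions followed by one exiting excursion, with $f$ unused. Then
$$O_k+A_{k+1}\le A_k\qquad(k\ge0), \tag{5}$$
$$\Phi(U,f)=\frac1{1-x_v(U)}\sum_{k\ge0}\pi_k\sum_{\text{lists counted by }O_k}W_v(B)\cdot\text{weight}, \tag{6}$$
where $B$ now includes $f$.

**Proposition 3.4.** *Assume (3), and let $\hat w(S)$ be the sum of $t^F$ over the nonempty connected even $F$ with $V(F)=S$. Then $x_v(U)\le(\sqrt e-1)\sum_{e\ni v}t_e<0.98$ for all $v\in U\subseteq V$.*

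**Proof.** Take $W\equiv1$, so that $x_v(U)=L_v(U)$. We prove the bound together with $\Phi\le1$, by induction on $|U|$. The bound on $x_v(U)$ is (4). By (5), the sum in (6) is at most
$$\sum_{k\ge0}\pi_k(A_k-A_{k+1})=1-\sum_{k\ge1}(\pi_{k-1}-\pi_k)A_k\le1-\sum_{k\ge1}\pi_kA_k\le1-x_v(U).$$
Hence $\Phi(U,f)\le1$. ∎

**Remark.** Take $t_e=1/(\Delta-1)$ with $\Delta\ge3$. Then the even-set generating function of the Ising model has no zero in the closed disk of radius $1/(\Delta-1)$, on any graph of maximum degree $\Delta$. This answers Question 5.3 of [13].

We apply the proposition to an odd Hamiltonian. Let $H_U$ be the sum of the terms supported in $U$, let $Z_U=\mathrm{Tr}\,e^{-\beta H_U}$, and let $\rho=\prod_v e^{-\beta h_v}/Z_{\{v\}}$. Consider the Trotter approximation
$$\mathrm{Tr}\Big[\Big(\rho^{1/N}\prod_{e}(1-z\beta h_e/N)\Big)^N\Big].$$
Expanding it gives a sum over the edge sets $F$ of the multigraph with $N$ copies of each edge of $G$. The terms have three properties.

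- A term vanishes unless $F$ is even. To see this, conjugate by $P_v$.
- A term factorizes over the components of $F$. This also holds for fermions, because $h_v$ and $h_e$ have even total parity.
- By Hölder's inequality for Schatten norms, a term has modulus at most $(|z|\kappa)^{|F|}t^F$, where $t_e=\beta\|h_e\|/(\kappa N)$.

Here $\sum_{e\ni v}t_e\le1$, so Proposition 3.4 gives $x_v(U)\le0.65$. By Lemma 3.1, the trace has modulus at least $0.35^n$ for $|z|\le1/\kappa$. Letting $N\to\infty$ proves the first assertion of Theorem 2.2.

A connected even $F$ crosses every cut of $V(F)$ at least twice and has minimum degree at least two. Hence $|F|\ge m(V(F))$. Put $z=1$ and pass to a subsequence along which the finitely many weights and majorants converge. For $\kappa<1$, Lemma 3.1(2) then applies, with $x_0=3/4$, to
$$\Xi_U=Z_U\Big/\prod_{v\in U}Z_{\{v\}}. \tag{7}$$

## 4 Comparison with the Ising model: the expansion for Theorem 2.3

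Throughout this section $C$ denotes absolute constants, $\Delta$ is sufficiently large, and $t=1/(\Delta-1)$. Notice that $\beta\le2\kappa t$. We attach dummy edges with $h_e=0$, leading outside $V$, so that every vertex has exactly $\Delta$ edges. Write $e^{-\beta h_v}/\mathrm{Tr}\,e^{-\beta h_v}=e^{\gamma_v\sigma^z}/(2\cosh\gamma_v)$, and put $g_v=\min\{1,\gamma_v^2\}$.

### Marks and distance from a classical spin

Let $\sigma(\theta)=\cos\theta\,\sigma^x+\sin\theta\,\sigma^y$. The singular value decomposition of the $2\times2$ matrix $J_e$ gives
$$-h_e=\varsigma_e\sum_{j=1,2}p_j\,\sigma(\theta_j)\otimes\sigma(\theta'_j),\qquad p_j\ge0,\quad \varsigma_e=\pm1,$$
where the two axes are perpendicular at each end. The two products commute and take all four pairs of signs as joint eigenvalues. Hence $p_1+p_2=\|h_e\|\le1$.

A random *mark* on $e$ consists of a uniform time in $[0,1]$ and an independent label. The label is $j$ with probability $p_j$, and is *null* otherwise. At each end of $e$ the mark places the operator $\sigma(\theta)$ given by its label, or $0$ if the label is null.

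Put $s(\theta,\theta')=\sin^2(\theta-\theta')$, with $s=1$ if either argument is null. Among the angles that occur at $v$, choose $\varphi_v$ to minimize the mean of $s(\theta,\varphi_v)$ over a random mark on a uniformly random edge at $v$. Take $\varphi_v=0$ if no angle occurs. All ties are broken by a fixed rule.

For a mark $\xi$ with angle $\theta$ at $v$, put
$$d_v(\xi)=g_v+s(\theta,\varphi_v).$$
Let $d_v(e)$ be its mean on the edge $e$, and let $\bar d_v$ be the mean of $d_v(e)$ over the edges at $v$. For edges $e,e'$ at $v$, possibly equal, put
$$\delta_v(e,e')=g_v+\mathbb E\,s(\theta,\theta')\in[0,2],$$
using independent marks on $e$ and $e'$. These quantities all vanish when $v$ is a classical Ising spin.

Adding $\pi$ to an angle changes the sign of its operator. We use this freedom, and the choice of $\varsigma_e$, to arrange that
$$(\theta-\varphi_v)^2\le20\,s(\theta,\varphi_v)\quad\text{for every angle }\theta\text{ at }v. \tag{8}$$
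At one end of $e$, bring both angles within $\pi/2$ of the reference angle. At the other end, one of the two perpendicular labels has $s\le\frac12$. Bring its angle within $\pi/4$; this fixes $\varsigma_e$. The remaining label has $s\ge\frac12$ and can be taken within $\pi$.

We drop the subscript $v$ when it is clear. For an edge $f$ at $v$, define the *damping*
$$\Gamma(f)=t\sum_{e\ne f}\delta(f,e)\le2.$$
Since $s(a,c)\le2s(a,b)+2s(b,c)$, the same inequality holds for $\delta$. In particular $\delta(f,f)\le4\Gamma(f)$. The choice of $\varphi_v$ gives $\bar d\le\Delta^{-1}\sum_e\delta(f,e)$, and we also have $d(f)\le2\delta(f,e)+2d(e)$ for every $e$. Averaging over $e$,
$$\bar d\le2\Gamma(f),\qquad d(f)\le8\Gamma(f). \tag{9}$$

Given $k$ marks on the edges at $v$, let $T_v$ be the imaginary-time-ordered expectation of their operators in the state $e^{\gamma_v\sigma^z}/(2\cosh\gamma_v)$. It vanishes if $k$ is odd or some label is null. Otherwise, summing over the two eigenvectors of $\sigma^z$ gives
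$$T_v=\frac{\cosh(\gamma_v\lambda+i\Theta)}{\cosh\gamma_v}.$$
Here $\lambda\in[-1,1]$ is the alternating sum of the gaps between the times, and $\Theta$ is the alternating sum of the angles in time order.

**Lemma 4.1.** *Always $|T_v|\le1$. For an even number $k$ of marks, $|1-T_v|\le Ck\sum_\xi d_v(\xi)$. For two independent marks on $e$ and $e'$, $\mathbb E(1-|T_v|^2)\ge\delta_v(e,e')/12$.*

**Proof.** The first claim follows from $|\cosh(a+i\Theta)|^2=\cosh^2a-\sin^2\Theta$.

The second is trivial if $|\gamma_v|\ge1$ or a label is null. Otherwise $|1-T_v|\le C(\gamma_v^2+\Theta^2)$. Since $k$ is even, $\Theta^2\le k\sum(\theta-\varphi_v)^2$, and (8) applies.

For two marks, $|\lambda|$ is uniform on $[0,1]$. By concavity in $|\lambda|$,
$$1-\frac{\cosh^2(\gamma_v\lambda)}{\cosh^2\gamma_v}\ge(1-|\lambda|)\Big(1-\frac1{\cosh\gamma_v}\Big)\ge\frac{(1-|\lambda|)g_v}{3}.$$
Also $\cosh^{-2}\gamma_v\ge1-g_v$. Hence $\mathbb E(1-|T_v|^2)\ge g_v/6+(1-g_v)\mathbb E s\ge\frac16\max\{g_v,\mathbb Es\}$. ∎

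### The polymer model

The Dyson series gives weight $(\varsigma_e\beta)^{j}/j!$ to $j$ independent marks on $e$, and multiplies by $\mathbb E\prod_vT_v$. Let $F$ be the set of edges with an odd number of marks. It must be even and contains no dummy edge.

After factoring out $\cosh\beta$ from every edge, each edge of $F$ has weight $\varsigma_e\tanh\beta$ and one *main* mark $\xi_e$. In addition, every edge has a random *pattern* $\omega_e$ of $2j$ further independent marks. The probability of $2j$ marks is
$$\frac{\beta^{2j}}{(2j)!\cosh\beta}\quad(e\notin F),\qquad \frac{\beta^{2j+1}}{(2j+1)!\sinh\beta}\quad(e\in F).$$
A pattern is nonempty with probability at most $C\beta^2$. Conditioned on being nonempty, it satisfies $\mathbb E\,4^{|\omega_e|}\le C$.

The pattern on $uv$ is seen by both $T_u$ and $T_v$. On each non-dummy edge we apply the identity
$$\mathbb E[a(\omega)b(\omega)]=\mathbb Ea\;\mathbb Eb+\tfrac12\,\mathbb E\big[(a(\omega)-a(\omega'))(b(\omega)-b(\omega'))\big],$$
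where $\omega'$ is an independent copy of $\omega$. Let $D$ be the set of edges at which the second term is chosen. It may overlap $F$.

Let $\tilde T_v$ be obtained from $T_v$ by taking these differences on the edges of $D_v$ and averaging over the patterns on the other edges at $v$. When $F_v=D_v=\emptyset$, call its value $n_v$. By Lemma 4.1,
$$|n_v-1|\le C\Delta\beta^2\bar d_v\le C\bar d_v/\Delta .$$

Divide by $\prod_vn_v$. What remains is a polymer model. A polymer is a pair $(F,D)$ with $F$ even and $F\cup D$ nonempty and connected. If its vertex set is $S$, its weight is
$$2^{-|D|}\prod_{e\in F}(\varsigma_e\tanh\beta)\;\mathbb E\prod_{v\in S}\frac{\tilde T_v}{n_v}. \tag{10}$$
Let $w(S)$ be the sum of these weights over the polymers with vertex set $S$.

Define $\hat w(S)$ in the same way, but take absolute values inside the expectation, drop the signs $\varsigma_e$, and multiply each term by $\kappa^{-|F|-2|D|}$. Every cut of $S$ is crossed by two edges of $F$ or by an edge of $D$. Hence $|F|+2|D|\ge m(S)$, and so $|w(S)|\le\kappa^{m(S)}\hat w(S)$.

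In $\hat w$, an edge of $F$ has weight $t$. An edge of $D$ contributes only when $\omega_e$ and $\omega_e'$ are not both empty. So it has weight at most $C\kappa^{-2}\beta^2\le C/\Delta^2$ times a conditional expectation, which we denote by $\mathbb E'$.

Our aim is to prove $x_v(U)\le3/4$. We use Section 3 on $G$ with its dummy edges, with $t_e=t$, and with the following vertex weights. Put $c_0=10^{-3}$ and $\eta=C_1/\Delta$, and let
$$W_v(B)=\begin{cases}1-c_0\delta_v(e,e')+\eta\,(\bar d_v+d_v(e)+d_v(e')),&B=\{e,e'\},\\[2pt] 1+\eta\,\big(\bar d_v+\sum_{e\in B}d_v(e)\big),&|B|=4,\\[2pt] 1+\eta,&|B|\ge6.\end{cases}$$
Also put $W_v(\emptyset)=1+\eta\bar d_v$. The absolute constant $C_1$ is fixed by the next lemma. For large $\Delta$, all these weights lie in $[0.95,1.05]$.

**Lemma 4.2.** *Suppose $x_u(U')\le\frac34$ and $L_u(U')\le\frac34$ whenever $u\in U'\subsetneq U$. Then $x_v(U)\le\eta\bar d_v+L_v(U)$ for every $v\in U$.*

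**Proof.** Fix a vertex $y$, the set $F_y$ and its main marks. Put $b_y=\bar d_y+\sum_{e\in F_y}d_y(\xi_e)$ if $|F_y|\le4$, and $b_y=1$ otherwise. Put $a_y=(1-|T_y|^2)/40$, evaluated at the two main marks, if $|F_y|=2$, and $a_y=0$ otherwise.

All the patterns at $y$ are empty with probability at least $\frac12$. Therefore
$$|\tilde T_y/n_y|\le1-a_y+Cb_y/\Delta\qquad\text{if }D_y=\emptyset. \tag{11}$$
If $D_y\ne\emptyset$, we have two bounds:
$$|\tilde T_y/n_y|\le2^{|D_y|+1},\qquad \mathbb E'|\tilde T_y/n_y|\le C^{|D_y|}\Big(b_y+\sum_{e\in D_y}d_y(e)\Big). \tag{12}$$
The first is immediate, and it implies the second when $|F_y|\ge6$. When $|F_y|\le4$, differences annihilate constants, so we may replace $T_y$ by $T_y-1$ and use Lemma 4.1. If the patterns at $y$ contain $j$ marks in all, the factor $k$ in that lemma is at most $4\cdot2^j$. The patterns on edges outside $D_y$ then contribute a bounded factor and an additive term $C\Delta\beta^2\bar d_y$. This gives (12).

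Put $\hat W_y=1-a_y+C'b_y/\Delta\ge\frac12$, with $C'$ a large absolute constant. Call the components of $F$ *blocks*, counting a vertex not covered by $F$ as a trivial block. Call the components of $D$ *clumps*. We reveal a polymer containing $v$ as follows.

- First reveal the block of $v$, with its main marks.
- Examine, in a fixed order, each vertex of a revealed block that is not yet in a revealed clump. Examining a vertex reveals its clump, which may be empty.
- When no such vertex remains, take a vertex of a revealed clump whose block is not yet known. Reveal that block with its main marks, and continue.

We bound the sum over each choice, working backwards from the last one.

Consider the examination of $y$. If its clump is nonempty, use the second bound of (12) at $y$. At each other vertex $y'$ of the clump, use $|\tilde T_{y'}/n_{y'}|\le2^{|D_{y'}|+2}\hat W_{y'}$. Leave the factor $\hat W_{y'}$ with the block of $y'$, and set aside a further factor $8$ for $y'$. A clump with $j$ edges then costs at most
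$$(C/\Delta^2)^j\sum_{e\in D_y}(b_y+d_y(e)).$$
At most $(C\Delta)^{j-1}$ connected sets of $j$ edges contain a given edge. So the nonempty clumps cost at most $Cb_y/\Delta$ in total. Together with (11), the examination of $y$ costs at most $\hat W_y$. Thus every vertex leaves the factor $\hat W_y$ with its block.

Within a block, each main mark occurs in exactly two factors $\hat W_y$. Repeated Cauchy–Schwarz (see [3]) gives $\mathbb E\prod\hat W_y\le\prod\|\hat W_y\|_2$. Since $a_y$ and $b_y$ are bounded and $a_y\le\frac1{40}$,
$$\|\hat W_y\|_2^2\le1-\mathbb Ea_y+C\,\mathbb Eb_y/\Delta .$$
By Lemma 4.1, $\|\hat W_y\|_2\le W_y(F_y)$ for a suitable $C_1$.

Finally, the chain rule splits the factor $R_{U-v}$ in (1) over the blocks, in the order they are revealed. Suppose a block other than the first is revealed from $u$, and let $U'\subsetneq U$ be the set of vertices not in earlier blocks. The choices for this block sum to at most
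$$R_{U'}(u)\big(W_u(\emptyset)+L_u(U')\big)\le4\,(1.05+0.75)<8,$$
which was set aside. The nontrivial choices for the first block sum to at most $L_v(U)$. If the first block is trivial, the clump of $v$ must be nonempty, and this case contributes at most $\eta\bar d_v$. ∎

### The damping pays for the errors

**Proposition 4.3.** *For all $v\in U\subseteq V$ we have $x_v(U)\le\frac34$ and $L_v(U)\le\frac34$. Also $\Phi(U,f)\le1$ for every edge $f$ entering $U$.*

**Proof.** We use induction on $|U|$. By (4), $L_v(U)\le1.05(\sqrt e-1)\Delta t<0.7$. Lemma 4.2 then gives $x_v(U)\le\frac34$.

Let $f$ enter $U$ at $v$, and write $\Gamma=\Gamma(f)$. Let $\mathcal N$ be the sum in (6). Let $\mathcal X$ be $\eta\bar d$ plus the middle expression in (4), so that $x_v(U)\le\mathcal X$. It suffices to prove $\mathcal N+\mathcal X\le1$.

For edges $e,e'\ne f$ at $v$, let $o(e)$ be the weight of the exiting excursions that start with $e$. Let $r(e,e')$ be the weight of the excursions that start with $e$ and return by $e'$. Reversing a trail shows that $r$ is symmetric. By Lemma 3.3, $o(e)+\sum_{e'}r(e,e')\le t$. Also $\sum o=O_0$ and $\sum r=A_1$.

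*The error terms.* Consider the terms containing $\eta$ that come from $|B|\le4$, together with $\eta\bar d$. In each of them the edge whose $d$ appears is $f$, or starts an excursion, or ends the first excursion. By Lemma 3.3 and the symmetry of $r$, they total at most $C\eta(d(f)+\bar d)$. By (9), this is at most $C\eta\Gamma$.

The remaining terms with $k\ge2$ total at most
$$1.05\sum_{k\ge2}\pi_k(O_k+A_k)\le2.1\,(\sqrt e-\tfrac32)A_2\le0.32A_2 .$$
Hence
$$\mathcal N+\mathcal X\le O_0+\tfrac12A_1+\tfrac12O_1+0.32A_2-c_0Y_1-\tfrac{c_0}2Y_2+C\eta\Gamma, \tag{13}$$
where
$$Y_1=\sum_e\delta(f,e)\,o(e),\qquad Y_2=\sum_{e,e'}\delta(e,e')\,r(e,e').$$

*The second excursion.* Fix a first, returning excursion with interior $I$. Follow a second excursion until it leaves $(U-v)\setminus I$. The total relative weight is at most one.

The part that exits $U$ at this point has weight at most $O_0$, because $R$ is monotone. It enters $\frac12O_1+0.32A_2$ with coefficient $\frac12$. The part that returns to $v$ has coefficient $0.32$. The part that hits $I$ has coefficient at most $0.6\cdot\frac12$, by Lemma 3.3. Therefore
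$$\tfrac12O_1+0.32A_2\le A_1\big(\tfrac12-0.18(1-O_0)\big)\le\tfrac12A_1-0.18A_1^2 .$$
With $Y_0=1-O_0-A_1\ge0$, inequality (13) becomes
$$1-\mathcal N-\mathcal X\ge Y_0+c_0Y_1+\tfrac{c_0}2Y_2+0.18A_1^2-C\eta\Gamma. \tag{14}$$

*Returns are spread over the edges.* We claim that $r(e,e')\le7t^2$. Let $u'$ be the far end of $e'$. Since $G$ is simple, $e$ does not lead directly to $u'$. By the chain rule, extract the factor $R_{U-v}(u')\le4$ and work in $U-v-u'$.

The trail up to its first arrival at $u'$ has total weight at most $t$. Each later excursion from $u'$ multiplies the total weight by at most one. If there are $j$ such excursions, the vertex $u'$ contributes at most $1.05\,\pi_j$. The last edge contributes $t$. So $r(e,e')\le4\cdot1.05\sqrt e\,t^2<7t^2$.

*Conclusion.* Write $\delta_e=\delta(f,e)$. The triangle inequality for $\delta$ gives
$$\delta_e\le2\delta(e,e')+2\sqrt{\delta_e\delta_{e'}} .$$
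By Cauchy–Schwarz and the last claim, $\sum\sqrt{\delta_e\delta_{e'}}\,r(e,e')\le\Gamma\sqrt{7A_1}$. In $\Gamma=\sum_e t\,\delta_e$, split $t$ into $o(e)$, $\sum_{e'}r(e,e')$ and the remainder. The remainders sum to $Y_0$, so
$$\Gamma\le2Y_0+Y_1+2Y_2+2\Gamma\sqrt{7A_1}.$$

If $A_1\le1/112$, then $\Gamma\le4Y_0+2Y_1+4Y_2$. In this case the positive terms of (14) total at least $c_0\Gamma/8$. If $A_1>1/112$, then $0.18A_1^2\ge10^{-6}\,\Gamma$. Since $\eta=C_1/\Delta$, in both cases the right side of (14) is nonnegative once $\Delta$ exceeds an absolute constant. ∎

Thus Lemma 3.1(2) applies with $x_0=3/4$. It remains to express $\Xi_S$ by traces.

Let $E(S)$ be the set of edges inside $S$, and let $\partial S$ be the set of edges leaving $S$, including dummy edges. For $e\in\partial S$, put $\bar\sigma_e=\sum_jp_j\sigma(\theta_j)$, acting at the end of $e$ in $S$. Averaging over an even pattern on $e$ is the same as adding the field $\pm\beta\bar\sigma_e$ with a uniformly random sign and dividing by $\cosh\beta$. For this section's expansion, therefore, define
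$$Z_S=2^{-|\partial S|}\sum_{\tau\in\{\pm1\}^{\partial S}}\mathrm{Tr}\exp\Big(-\beta H_S+\beta\sum_{e\in\partial S}\tau_e\bar\sigma_e\Big).$$
Then $Z_V=Z$, and
$$Z_S=\Xi_S\,(\cosh\beta)^{\Delta|S|-|E(S)|}\prod_{v\in S}n_v\,\mathrm{Tr}\,e^{-\beta h_v}. \tag{15}$$

## 5 Algorithmic implications

In both settings, (7) and (15) show that $\log Z_S-\log\Xi_S$ is a sum of vertex terms and edge terms. All the $\Xi_S$ are positive. Hence the weights $w$ are real, and the logarithm in Lemma 3.1 is the real one. Define
$$\psi(S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\log Z_T .$$
By Möbius inversion, $\log Z=\sum_S\psi(S)$. Moreover $\psi$ vanishes on disconnected sets, and $\psi(S)=\phi(S)$ for $|S|\ge3$. By (2), for $\ell\ge2$,
$$\sum_{|S|>\ell}|\psi(S)|\le n\,\kappa^{\ell}\log4 .$$

**The algorithm.** Take $\ell=2+\lceil\log(4n/\epsilon)/\log(1/\kappa)\rceil$, and output the sum of $\psi(S)$ over the connected sets with $|S|\le\ell$. This is the usual truncation of a cluster expansion [6, 9].

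There are at most $n\ell(e\Delta)^\ell$ such sets, and they can be listed in time $n^{O(1)}\Delta^{O(\ell)}$. Each $\log Z_T$ is computed from the eigenvalues of at most $2^{\Delta\ell}$ Hermitian matrices of dimension at most $q^\ell$, where $q$ is the local dimension. Polynomially many bits of precision suffice, however large the on-site terms are.

For XY Hamiltonians, we first perturb each coupling by at most $\epsilon/(4|E|)$ in norm so that all $p_j$, $\cos\theta_j$ and $\sin\theta_j$ are rational, keeping $p_1+p_2\le1$. This changes $\log Z$ by at most $\epsilon/4$, and the choices leading to (8) can then be made exactly.

The running time is polynomial, with an exponent that depends on $\Delta$, $q$ and $\kappa$. This completes the proofs of Theorems 2.2 and 2.3. ∎

**Proof of Theorem 2.4.** We may assume $r\ge2$. Both reduced states commute with $P_v$. So it suffices to compare their expectations of a Hermitian $A$ at $v$ that commutes with $P_v$ and has $\|A\|\le1$.

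Replace $h_v$ by $h_v-sA/\beta$ in both Hamiltonians. The hypotheses still hold for every real $s$. Let $\chi(s)$ be the difference of the two values of $\log Z$. Each of these values has second derivative in $[0,1]$, so $|\chi''|\le1$.

In either expansion, $\phi(S)$ depends only on the terms within distance two of $S$, and it depends on $s$ only if $v\in S$. The one-site factors at $v$ are the same for $H$ and $H'$. So only sets that contain $v$ and reach distance $r-1$ from it can make $\chi$ non-constant. By (2), $\chi$ stays within $M=2\kappa^{2(r-1)}\log4$ of a constant. Hence
$$|\chi'(0)|\le\sqrt{2M}\le3\kappa^{r-1},$$
and $\chi'(0)$ is the difference of the two expectations. ∎

## 6 Future research

The main question left open is whether the exact threshold holds for all two-body Hamiltonians. Without the parity symmetry the expansion has vertices of odd degree. Their weight can be of the order of the square root of the damping, so the argument of Section 4 does not absorb them. For classical spins, Weitz's recursion handles such fields by conditioning. A proof would probably have to combine the two methods.

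Within the odd class, we expect Theorem 2.3 to hold for every $\Delta\ge3$ and every local dimension. In those cases our results leave open the interval between $1/\Delta$ and $\operatorname{artanh}\frac1{\Delta-1}$. The proof above uses large degree to make repeated edges rare. It uses qubits to write each coupling as a mixture of two products with perpendicular axes, and for the explicit formula behind Lemma 4.1.
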